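# OPTIMAL CONVERGENCE EXPONENTS FOR ESTIMATES OF A SEPARATELY SMOOTH REGRESSION FUNCTION

Claude

*Autonomous unpublished manuscript*

*Abstract:* We estimate a regression function on $[0,1]^p$, $p\ge2$, which is smooth along each coordinate line, with no bound common to the lines. For binary responses, continuity and the existence of all partial derivatives guarantee no rate for any estimate, and the failure can occur on a set of measure arbitrarily close to one. Suppose next that the function is Hölder of order $\beta$ jointly and of order $s\ge\beta$ on each line. For a uniform design and normal errors, the best exponent attainable almost everywhere is $\min\{s/(2s+p),\ \beta/(2\beta+p-1)\}$. We also find the best exponents at a given point and for linear estimates. Both are strictly smaller when $s>\beta$.

*Key words and phrases:* Regression Function; Kernel Estimate; Rate of Convergence; Lower Bound; Partial Derivatives; Moment Matching

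## 1. Introduction

Let $X$ have a density $g$ on $I=[0,1]^p$, $p\ge2$, and let $Y$ be a real random variable with regression $R(x)=E\{Y\mid X=x\}$. An estimate $T_n(x)$ is a measurable function of $x$ and of $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. It is *linear* if

$$T_n(x)=\sum_{i=1}^n c_i(x;X_1,\dots,X_n)\,Y_i. \tag{1}$$

The four kernel estimates of Greblicki and Krzyżak (1980), including the recursive ones, have this form.

Section 4 of that paper derives a mean square error of order $n^{-4/(p+4)}$ when $g$ and $R$ are continuous at $x$ and have partial derivatives up to the third order near $x$. The Taylor expansion used there is valid if the derivatives are bounded, but the stated hypothesis asks only that they exist. We show that under this hypothesis no estimate has any guaranteed rate, and we determine how much joint smoothness restores the rate.

A *line* will mean a segment parallel to a coordinate axis and joining opposite faces of $I$. The Hölder space $C^\gamma$, with norm $\|\cdot\|_\gamma$, consists of functions whose derivatives of order $\lceil\gamma\rceil-1$ are Hölder continuous with exponent $\gamma-\lceil\gamma\rceil+1$. We use two classes:

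- $\mathcal D_m$, $m\le\infty$: continuous functions on $I$ all of whose partial derivatives up to order $m$, mixed ones included, exist everywhere.
- $\mathcal F(\beta,s)$, $0<\beta\le s<\infty$: functions in $C^\beta(I)$ whose restriction to every line is in $C^s$.

In the lower bounds $X$ is uniform on $I$. In the *normal model* $Y=R(X)+Z$, with $Z$ standard normal and independent of $X$. In the *binary model* $Y=\pm1$. The *exponent* of $T_n$ at $x$ is the supremum of those $\gamma$ for which $n^\gamma(T_n(x)-R(x))\to0$ in probability. Put

$$\rho=\min\left\{\frac{s}{2s+p},\ \frac{\beta}{2\beta+p-1}\right\},\qquad \rho'=\left(2+\frac1s+\frac{p-1}{\beta}\right)^{-1}. \tag{2}$$

Theorem 1 excludes any rate over $\mathcal D_\infty$ in the binary model. The main results, Theorems 2, 3 and 5, show that in the normal model $\rho$ is the best exponent that can be guaranteed almost everywhere over $\mathcal F(\beta,s)$. Thus partial derivatives of all orders improve the Hölder exponent $\beta/(2\beta+p)$ by exactly one dimension. Theorem 4 shows that, in the same model and class, the optimum is $\rho'$ at a given point, and also almost everywhere for linear estimates. Note that $\rho'<\rho$ whenever $\beta<s$. We determine exponents, not logarithmic factors.

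For bounded Hölder norms the optimal rates are due to Stone (1980, 1982). Kerkyacharian, Lepski and Picard (2001) treat coordinatewise smoothness under integral bounds, which are absent here. Lower rates for a single distribution were obtained by Antos, Györfi and Kohler (2000), and arbitrarily slow rates are discussed by Györfi et al. (2002, Chapter 3). Both concern integrated errors. Our arrangement of irregularities resembles that of Tolstov (1949), who showed that a function with partial derivatives everywhere may be discontinuous on a set of positive measure.

Moment matching was used for lower bounds by Lepski, Nemirovski and Spokoiny (1999). Kotekal and Gao (2024) study how sparse independent perturbations hide a shift of location. Our perturbations must avoid most lines, and so cannot be independent. Lemmas 1 and 2 deal with this difficulty.

## 2. Preliminaries

We write $|A|$ for Lebesgue measure and TV for total variation distance. Constants $C$ do not depend on sample size or grid size. We often use the fact that $\|f\|_\gamma=O(N^\gamma)$ if the derivatives of $f$ of each order $j\ge0$ are $O(N^j)$.

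The expansion in the first proof is akin to those of Stein's method under local dependence; see Rinott and Rotar (2003).

**Lemma 1.** (moment matching under local dependence). *Let $\{\omega_v\}$ be independent random variables. Let $V_1,\dots,V_n$ be sets of at most $q$ indices, each index lying in at most $\Delta$ of them, $\Delta\ge1$. For $0\le t\le1$ let $\theta_i(t)$ be a function of $\{\omega_v:v\in V_i\}$, continuously differentiable in $t$, with $|\theta_i|,|\theta_i'|\le a$. Suppose that $\lambda=a^2\Delta\le1$ and that the mixed moments of $\theta(t)=(\theta_1(t),\dots,\theta_n(t))$ up to order $D$ do not depend on $t$. Then, for an independent standard normal vector $Z$,*

$$\mathrm{TV}\big(\theta(0)+Z,\ \theta(1)+Z\big)\le C(q,D)\sqrt n\,\lambda^{(D+1)/2}.$$

**Proof.** Let $F(u)=E\psi(u+Z)$, where $|\psi|\le1$. Then $F$ is entire, and its derivatives at $u$ are the Hermite coefficients of $\psi(u+\cdot)$. By Bessel's inequality,

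$$\sum_{\mathbf i\in\{1,\dots,n\}^m}(\partial_{\mathbf i}F(u))^2\le m!. \tag{3}$$

It suffices to bound, at a fixed $t$,

$$\frac d{dt}EF(\theta)=\sum_iE\,\theta_i'\,\partial_iF(\theta). \tag{4}$$

Call $\mathbf i=(i_1,\dots,i_m)$ *connected* if each $V_{i_l}$, $l\ge2$, meets an earlier one, and let $V_{\mathbf i}$ be the union of these sets. There are at most $Cn\Delta^{m-1}$ connected $m$-tuples. A *sum of order $m$* is an expression $\sum E\,c_{\mathbf i}\partial_{\mathbf i}F(\theta)$ over connected $m$-tuples, where $c_{\mathbf i}$ is a function of $\{\omega_v:v\in V_{\mathbf i}\}$, does not depend on $F$, and satisfies $|c_{\mathbf i}|\le Ca^m$. Thus (4) is a sum of order 1.

Replace the $\omega_v$, $v\in V_{\mathbf i}$, by independent copies, and let $\theta+d^{\mathbf i}$ be the resulting vector. It has the law of $\theta$ and is independent of $c_{\mathbf i}$. Taylor's series at $\theta$ therefore gives

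$$E\,c_{\mathbf i}\partial_{\mathbf i}F(\theta)=Ec_{\mathbf i}\;E\partial_{\mathbf i}F(\theta)-\sum_{l\ge1}\frac1{l!}\sum_{j_1,\dots,j_l}E\,c_{\mathbf i}\,d^{\mathbf i}_{j_1}\cdots d^{\mathbf i}_{j_l}\,\partial_{(\mathbf i,\mathbf j)}F(\theta). \tag{5}$$

Here $|d^{\mathbf i}_j|\le2a$, and $d^{\mathbf i}_j=0$ unless $V_j$ meets $V_{\mathbf i}$. Hence $\|d^{\mathbf i}\|^2\le4mq\lambda$.

Sum (5) over $\mathbf i$. If $m+l\le D$, integrating out the copies turns the $l$th term into a sum of order $m+l$. By (3) and the Cauchy–Schwarz inequality, the terms with $m+l>D$ total at most

$$\sum_{l>D-m}\frac{\sqrt{(m+l)!}}{l!}\,(Cn\lambda^m)^{1/2}(4mq\lambda)^{l/2}\le C\sqrt n\,\lambda^{(D+1)/2}.$$

Applying this step successively for $m=1,\dots,D$, we obtain

$$\frac d{dt}EF(\theta)=\sum_{1\le|\alpha|\le D}b_\alpha E\partial^\alpha F(\theta)+r(F).$$

The numbers $b_\alpha$ do not depend on $F$. The remainder $r(F)$ obeys the required bound and involves only derivatives of order greater than $D$.

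The same identity holds for polynomials $F$. If the degree is at most $D$, both its left side and $r(F)$ vanish. Were some $b_\alpha$ nonzero, we could choose such an $\alpha$ of least order and take $F(u)=u^\alpha$, obtaining $b_\alpha\alpha!=0$. So all $b_\alpha$ vanish, and the lemma follows.

The next argument is related to the independence of subgraph densities proved by Erdős, Lovász and Spencer (1979).

**Lemma 2.** (a shift preserving moments). *For $0<\varepsilon<1$ and $D\ge1$ there are $\tau>0$ and measurable functions $W_t=\tau t+U_t$ on $[0,1]^p$, $0\le t\le1$, with the following properties. Each $U_t$ vanishes outside $[0,\varepsilon]^p$. The function $W_t$ is continuously differentiable in $t$, and $|W_t|,|\partial_tW_t|\le1$. For independent $\omega_{j,k}$, uniform on $[0,1]$, none of the expectations*

$$E\prod_{l=1}^mW_t\big(\omega_{1,k(1,l)},\dots,\omega_{p,k(p,l)}\big),\qquad m\le D,\quad k(j,l)\in\{1,\dots,D\}, \tag{6}$$

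*depends on $t$.*

**Proof.** For bounded measurable $W$ let $\Phi(W)$ be the finite vector of expectations (6). This is a polynomial map. Choose $W$ at which its differential has the largest possible rank $\mu$, and choose $V_1,\dots,V_\mu$ such that the vectors $d\Phi(W)V_i$ are linearly independent.

Write $W^\varepsilon(u)=W(u/\varepsilon)$ on $[0,\varepsilon]^p$ and $W^\varepsilon=0$ elsewhere. For every $W$ we have $\Phi(W^\varepsilon)=\Lambda\Phi(W)$, where $\Lambda$ is a fixed diagonal matrix of powers of $\varepsilon$. Hence the vectors $d\Phi(W^\varepsilon)V_i^\varepsilon$ are independent too. Put

$$W(t,y)=t+W^\varepsilon+\sum_iy_iV_i^\varepsilon .$$

For $(t,y)$ near zero the vectors $d\Phi(W(t,y))V_i^\varepsilon$ remain independent. By the maximality of $\mu$ they span the range of the differential. Therefore

$$d\Phi(W(t,y))\Big(1+\sum_ib_i(t,y)V_i^\varepsilon\Big)=0$$

for some smooth functions $b_i$. Along the local solution of $y'=b(t,y)$, $y(0)=0$, the vector $\Phi(W(t,y(t)))$ is constant. It remains to rescale time and multiply by a small constant. The latter preserves constancy because each expression (6) is homogeneous.

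**Lemma 3.** (passage to a single function). *Consider either model. Let $f_1,f_2,\dots$ be random continuous functions adapted to a filtration $\{\mathcal A_k\}$, with partial sums $R_k$ and sum $R$. Let $n_k\uparrow\infty$ and $\delta_k>0$ be nonrandom, and let*

$$\sum_k\sup|f_k|\le1,\qquad \sum_{l>k}\sup|f_l|\le\min\{\delta_k/2,\ 1/(kn_k)\}. \tag{7}$$

*Let $G_k\subset I$ be determined by $\mathcal A_{k-1}$. Suppose that, when the sample is drawn with regression $R_k$,*

$$P\{|T_{n_k}(x)-R_k(x)|\ge\delta_k\mid\mathcal A_{k-1}\}\ge1/3\quad\text{for }x\in G_k. \tag{8}$$

*Then for each $x$, almost surely on the event $\{x\in\bigcap G_k\}$,*

$$\limsup_kP_R\{|T_{n_k}(x)-R(x)|\ge\delta_k/2\}\ge1/6, \tag{9}$$

*where $P_R$ refers to sampling with $R$ fixed. If $E|\bigcap G_k|>1-\varepsilon$, some realization of $R$ satisfies (9) on a set of measure at least $1-\varepsilon$.*

**Proof.** Put $q_k=P_{R_k}\{|T_{n_k}(x)-R_k(x)|\ge\delta_k\}$. By (8), $P\{q_k\ge1/6\mid\mathcal A_{k-1}\}\ge1/6$ for $x\in G_k$. Lévy's conditional Borel–Cantelli lemma shows that $q_k\ge1/6$ infinitely often, almost surely on $\{x\in\bigcap G_k\}$. The sample laws under $R$ and $R_k$ are within $n_k\sup|R-R_k|\le1/k$ in TV. Together with (7) this gives (9). The last assertion follows from Fubini's theorem.

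We shall choose the $f_k$ successively, so (7) only requires each to be small enough in terms of the earlier choices.

For (8) we mostly use the two-point argument. Suppose that a fair coin selects between two values of $R_k(x)$ at least $2\delta_k$ apart, except on an event of probability at most $1/10$. Suppose also that the two sample laws are within $1/10$ in TV. Any guess of the coin is then wrong with probability at least $9/20$, which implies (8).

## 3. Lower bounds for all estimates

Fix a smooth $\varphi\ge0$, vanishing outside $[-1,1]$, whose integer translates sum to one. For $e\in\{0,\dots,N\}^p$ put

$$\varphi^N_e(z)=\prod_{j=1}^p\varphi(Nz_j-e_j).$$

These functions sum to one on $I$, and at most $2^p$ of them are nonzero at any point. The *tube* of direction $j$ through $e$ is

$$\{z\in I:\ |Nz_l-e_l|\le1\text{ for all }l\ne j\}.$$

Tubes are indexed by $j$ and $(e_l)_{l\ne j}$.

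Fix $0<\varepsilon<1$ and put $\varepsilon_k=\varepsilon2^{-k}/(p5^p)$. At stage $k$ we choose a nonrandom $N=N_k$ and attach new independent uniform variables on $[0,1]$ to the tubes. Let $\omega(e)$ be the vector of variables of the $p$ tubes through $e$. A tube is *marked* if its variable is at most $\varepsilon_k$. The field $\mathcal A_k$ records all random choices up to stage $k$.

Let $B_k$ be the union of the marked tubes, and $B_k^+$ the union of the same tubes with doubled width. Put $G_k=I\setminus\bigcup_{l<k}B_l^+$. Since $P\{x\in B_k^+\}\le p5^{p-1}\varepsilon_k$,

$$P\{x\in B_k\}\le1/10,\qquad E\Big|\bigcap G_k\Big|>1-\varepsilon.$$

Choose a smooth $\chi_k:I\to[0,1]$ which vanishes near $\bigcup_{l<k}B_l$ and equals one on $G_k$. We let it depend only on the earlier marks, so there are finitely many possibilities for it. Constants at stage $k$ are taken uniformly over these possibilities. They may depend on $k$, but not on $N_k$.

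A *defect of stage $k$* is a smooth function whose support is covered, for each $j$, by the marked tubes of direction $j$. In particular it vanishes outside $B_k$.

**Lemma 4.** (separate smoothness). *If $u_k$ is a defect of stage $k$ for each $k$, then $\sum\chi_ku_k$ converges and has partial derivatives of all orders at every point of $I$.*

**Proof.** Consider a line. If it is contained in some $B_l$, then $\chi_k$ vanishes near it for all $k>l$. Otherwise it misses every marked tube of its own direction, and every $u_k$ vanishes near it. In both cases all the series $\sum\partial^\alpha(\chi_ku_k)$ reduce on the whole line to sums over one finite set of $k$. They may therefore be differentiated termwise along any line. Induction on the order finishes the proof.

**Theorem 1.** (absence of a rate). *In the binary model, for every estimate, every positive sequence $\kappa_n\to0$ and every $\varepsilon>0$, there is $R\in\mathcal D_\infty$ such that*

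$$\limsup_nP\{|T_n(x)-R(x)|>\kappa_n\}\ge1/6$$

*on a set of $x$ of measure at least $1-\varepsilon$.*

**Proof.** Take $W_t$ and $\tau=\tau_k$ from Lemma 2, applied with $\varepsilon_k$ and $D=1$. Let $t_k\in\{0,1\}$ be a new fair coin, and set

$$f_k=a_k\chi_k\sum_eW_{t_k}(\omega(e))\,\varphi_e^N,\qquad\delta_k=a_k\tau_k/2. \tag{10}$$

Then $f_k=2\delta_kt_k\chi_k+\chi_ku_k$, where $u_k$ is a defect. In particular,

$$R_k(x)=R_{k-1}(x)+2\delta_kt_k\quad\text{for }x\in G_k\setminus B_k. \tag{11}$$

Choose $a_k$ small enough for (7) and for $a_k\|\chi_k\|_{k}\le2^{-k}$. Then $\sum2\delta_kt_k\chi_k$ is infinitely differentiable and $R$ is continuous. By Lemma 4, $R\in\mathcal D_\infty$.

Next choose $n_k>n_{k-1}$ with $\kappa_{n_k}<\delta_k/2$. Finally choose $N$ so large that, with probability at least $9/10$, no tube contains two of the $n_k$ design points. This is possible because $p\ge2$.

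Given such a design, $\mathcal A_{k-1}$ and $t_k=t$, the responses depend on disjoint sets of tube variables. They are thus independent signs with means

$$R_{k-1}(X_i)+a_k\chi_k(X_i)\int W_t .$$

These means do not depend on $t$. Hence the two sample laws are within $1/10$ in TV, (11) gives (8), and Lemma 3 applies.

**Theorem 2.** (at most one dimension is gained). *In the normal model, for every estimate and all $\beta,\varepsilon>0$, there is $R\in\mathcal D_\infty$ with $\|R\|_\beta\le1$ such that the exponent is at most $\beta/(2\beta+p-1)$ on a set of measure at least $1-\varepsilon$.*

**Proof.** At stage $k$ put $\gamma=\beta/(k+1)$ and choose $D$ with $\gamma(D+1)>2\beta+p$. Apply Lemma 2 with $\varepsilon_k$ and this $D$. Use (10) with

$$a_k=N^{-\beta}/\log N,\qquad n_k=\lfloor N^{2\beta+p-1-\gamma}\rfloor .$$

Note that $\tau_k$ has been fixed before $N$.

The expected number of design points in a tube is at most $2^{p-1}N^{2\beta-\gamma}$. By Chernoff's bound, with probability tending to one as $N\to\infty$, every tube contains at most $\Delta=2^pN^{2\beta-\gamma}$ of them.

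Condition on such a design and on $\mathcal A_{k-1}$. Let $\theta_i(t)$ be the value of $f_k(X_i)$ with $t$ in place of $t_k$. It depends on at most $p2^p$ variables, all attached to tubes containing $X_i$. The mixed moments of $\theta(t)$ up to order $D$ are fixed linear combinations of the expectations (6), so they are constant in $t$. Also $a_k^2\Delta\le2^pN^{-\gamma}$. By Lemma 1 the two conditional laws of the responses are within

$$CN^{(2\beta+p-1)/2-\gamma(D+1)/2}$$

in TV, and this tends to zero. In view of (11), condition (8) holds for all large $N$.

Moreover, $\|f_k\|_\beta\le C/\log N$, and

$$\log\delta_k/\log n_k\to-\beta/(2\beta+p-1-\gamma)\quad\text{as }N\to\infty.$$

Choose $N$ so large that (7) and (8) hold, that $\|f_k\|_\beta$ and $a_k\|\chi_k\|_k$ are at most $2^{-k}$, and that the last ratio is within $1/k$ of its limit. Then $\|R\|_\beta\le1$, and $R\in\mathcal D_\infty$ as before. Since $\delta_k=n_k^{-\beta/(2\beta+p-1)+o(1)}$, Lemma 3 gives the result.

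**Theorem 3.** (lower bound over $\mathcal F(\beta,s)$). *In the normal model, for every estimate and every $\varepsilon>0$, there is $R\in\mathcal F(\beta,s)$ such that the exponent is at most $\rho$ on a set of measure at least $1-\varepsilon$.*

**Proof.** If the minimum in (2) is the second term, Theorem 2 applies. Otherwise the classical construction suffices. With independent random signs $\sigma_e$, take

$$f_k=a\sum_e\sigma_e\varphi_e^N,\quad a=N^{-s}/\log N,\quad n_k=\lfloor N^{2s+p}\rfloor,\quad\delta_k=2^{-p}a,\quad G_k=I .$$

Given $x$, choose $e$ with $\varphi_e^N(x)\ge2^{-p}$ and condition on the other signs. The two values of $R_k(x)$ differ by at least $2\delta_k$, while the Kullback divergence of the sample laws is $O(1/\log^2N)$. Also $\|f_k\|_s\le C/\log N$. For rapidly increasing $N_k$ we have $R\in C^s(I)$, and Lemma 3 applies.

**Remark.** One cannot take $\varepsilon=0$ in Theorems 1 and 2. For continuous $R$, the $C^s$ norm on a line is a lower semicontinuous function of the line. If $R\in\mathcal D_\infty$, Baire's theorem thus gives a dense open set on which the norms of the lines through a point are locally bounded. On that set a product kernel of high order attains the exponent $s/(2s+p)$, and $s$ may be fixed as large as we please.

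## 4. The rate at a given point and the rate of linear estimates

Let $H$ be a bounded kernel supported on $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil-1$. Put $h=n^{-\rho'/s}$ and $r=n^{-\rho'/\beta}$, and consider the usual anisotropic estimate

$$\hat R_n(x)=\frac1{nhr^{p-1}}\sum_{i=1}^nY_i\,H\Big(\frac{x_1-X_{i1}}h\Big)\prod_{j=2}^pH\Big(\frac{x_j-X_{ij}}r\Big).$$

**Theorem 4.** (optimality of $\rho'$). *In the normal model the following hold.*

*(a) For $R\in\mathcal F(\beta,s)$, $E[\hat R_n(x)-R(x)]^2=O(n^{-2\rho'})$ at every interior point $x$.*

*(b) For every estimate and every $x$ there is $R\in\mathcal F(\beta,s)$ such that the exponent at $x$ is at most $\rho'$.*

*(c) For every linear estimate and every $\varepsilon>0$ there is $R\in\mathcal F(\beta,s)$ such that the exponent is at most $\rho'$ on a set of measure at least $1-\varepsilon$.*

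*For integer $s$, all three statements also hold with $C^\beta(I)\cap\mathcal D_s$ in place of $\mathcal F(\beta,s)$.*

**Proof.** (a) In $E\hat R_n(x)$ integrate first over $z_2,\dots,z_p$. This gives $R(z_1,x_2,\dots,x_p)+O(r^\beta)$, uniformly in $z_1$. Taylor's formula in the single variable $z_1$ then shows that the bias is $O(h^s+r^\beta)$. For integer $s$, Peano's form of the formula requires only the existence of the $s$th derivative. The variance is $O(1/(nhr^{p-1}))$, and (a) follows.

For (b) and (c) put, at stage $k$,

$$N'=\lfloor N^{\beta/s}/2\rfloor,\qquad a=N^{-\beta}/\log N,\qquad n_k=\lfloor N^{2\beta+p-1}N'\rfloor .$$

Then $\log a/\log n_k\to-\rho'$ as $N\to\infty$. We let $N=N_k$ increase rapidly and apply Lemma 3. It remains to check smoothness and (8).

(b) Let $\psi:\mathbb R\to[0,1]$ be smooth, equal to one on $[-1/2,1/2]$ and to zero outside $(-1,1)$. Define

$$w(z)=1-\prod_{j=1}^p\Big[1-\psi(N'z_j)\prod_{l\ne j}\psi(Nz_l)\Big].$$

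Take $f_k=t_kaw(\cdot-x)$ with a fair coin $t_k$, and let $\delta_k=a/2$ and $G_k=\{x\}$. The support of $w$ has measure at most $C/(N'N^{p-1})$. Hence the Kullback divergence is $O(1/\log^2N)$, and (8) holds. Also $\|f_k\|_\beta\le C/\log N$.

The supports shrink to $x$, so $R$ is infinitely differentiable away from $x$. Since $2N'\le N$, we have $w(z)=\psi(N'z_j)$ near the $j$th axis. On a line through $x$, therefore, $f_k$ has $C^s$ norm at most $C/\log N$, and its derivatives involving any other direction vanish. Thus $R\in\mathcal F(\beta,s)$. For integer $s$, termwise differentiation along lines gives $R\in\mathcal D_s$.

(c) Use the marks, $\chi_k$ and $G_k$ of Section 3. With independent random signs $\sigma_e$, put

$$S=\sum_e\sigma_e\varphi_e^{N'},\qquad u=\varepsilon_k^{-p}\sum_e1\{\omega(e)\in[0,\varepsilon_k]^p\}\,\varphi_e^N,\qquad f_k=a\chi_kS(1-u).$$

Both $\|f_k\|_\beta$ and $\|a\chi_kS\|_s$ are $O(1/\log N)$, and $aSu$ is a defect. Lemma 4 gives $R\in\mathcal F(\beta,s)$, and also $R\in\mathcal D_s$ for integer $s$.

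Condition on $\mathcal A_{k-1}$. Since $ES=0$ and $Eu=1$, we have $Ef_k(z)f_k(z')=0$ unless $z,z'$ lie in a common tube and $\max_j|z_j-z'_j|\le2/N'$. By Chernoff's bound, with probability tending to one, each design point is so related to at most $CN^{2\beta}$ design points. For such a design the weights $c=(c_i)$ in (1) satisfy

$$E\Big[\sum_ic_if_k(X_i)\Big]^2\le Ca^2N^{2\beta}\|c\|^2=C\|c\|^2/\log^2N. \tag{12}$$

Put $\delta_k=2^{-p-1}a$. If $\|c\|\ge a$, the normal term $\sum c_iZ_i$ makes the error at least $\delta_k$ with probability at least $1/2$.

If $\|c\|<a$, then (12) shows that $|\sum c_if_k(X_i)|\le\delta_k$ with probability $1-o(1)$. For $x\in G_k\setminus B_k$,

$$T_{n_k}(x)-R_k(x)=A-aS(x)+\sum_ic_if_k(X_i),$$

where $A$ is independent of the signs and marks of stage $k$. Reversing one suitable sign changes $aS(x)$ by at least $4\delta_k$. Hence $|A-aS(x)|\ge2\delta_k$ with probability at least $1/2$. The error is thus at least $\delta_k$ with probability at least $1/2-1/10-o(1)$, uniformly in $x\in G_k$. This proves (8).

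## 5. Upper bound at almost every point

We now attain $\rho$ with a nonlinear estimate. The density $g$ is arbitrary and unknown.

We use the following consequence of the Remez inequality of Brudnyi and Ganzburg (1973). If $P$ is a polynomial, $Q$ a cube, and $A\subset Q$ has $|A|\ge|Q|/2$, then

$$\sup_Q|P|\le\frac C{|Q|}\int_A|P|, \tag{13}$$

where $C$ depends only on the degree and the dimension.

Put $\nu=\lceil s\rceil-1$, and let $\Pi$ denote the polynomials of degree at most $\nu$ in each variable. The next lemma is a real-variable analogue of the axis-parallel test of Babai, Fortnow and Lund (1991).

**Lemma 5.** (from lines to cubes). *There is $\eta=\eta(p,\nu)\in(0,2^{-p-2}]$ with the following property. Let a measurable family $\mathcal L$ contain, in each direction, a fraction at least $1-2\eta$ of the lines meeting a cube $Q\subset I$. Then there is a set $A(Q,\mathcal L)\subset Q$ of measure at least $(1-2^{-p-2})|Q|$ such that, for every $f$ and $\delta$, if $f$ is within $\delta$ of a polynomial of degree at most $\nu$ on each $\ell\cap Q$, $\ell\in\mathcal L$, then $f$ is within $C\delta$ of a member of $\Pi$ on $A(Q,\mathcal L)$.*

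**Proof.** Rescale $Q$ to $I$. For $1\le j\le p$ and $0\le k\le\nu$, choose independent nodes $t_{j,k}$ uniformly in $[2k/(2\nu+1),(2k+1)/(2\nu+1)]$. Let $\pi_j$ be Lagrange interpolation in the $j$th variable at these nodes. Its coefficients are uniformly bounded, and

$$f-\pi_1\cdots\pi_pf=\sum_{j=1}^p\pi_1\cdots\pi_{j-1}(f-\pi_jf).$$

The right side is at most $C\delta$ in absolute value at $z$ if, for all $j,k_1,\dots,k_{j-1}$, the line of direction $j$ through

$$(t_{1,k_1},\dots,t_{j-1,k_{j-1}},z_j,\dots,z_p)$$

belongs to $\mathcal L$. For uniform $z$, each displayed point has density at most $(2\nu+1)^p$. The expected measure of the $z$ violating the condition is therefore at most $2\eta p(\nu+1)^p(2\nu+1)^p$. Take $\eta$ small, and fix nodes for which the measure does not exceed its expectation.

We first define an estimate $T^{(L)}$ from $2^L$ observations. It uses minimum distance comparisons as in Yatracos (1985), medians of means as in Nemirovsky and Yudin (1983), and a greedy covering.

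Put $\delta_0=2^{-\rho L}$ and $\delta=L^3\delta_0$. Now let $h$ and $r$ be the largest powers of two not exceeding $\delta_0^{1/s}$ and $\delta_0^{1/\beta}$, respectively. Then $r\le h$ and, by (2),

$$d:=h^{-p}+r^{1-p}\le C2^L\delta_0^2. \tag{14}$$

Let $\mathcal Q$ be the partition of $I$ into dyadic cubes of side $h$. Divide the lines of each direction into *bundles* whose cross-sections are dyadic cubes of side $r$. Each union $\mathcal L$ of bundles defines a *mask* $A\subset I$ as follows. Its part in $Q\in\mathcal Q$ is a fixed choice of $A(Q,\mathcal L)$ if Lemma 5 applies, and is all of $Q$ otherwise.

A *candidate* $c=(J,A,P)$ consists of a union $J$ of cubes of $\mathcal Q$, a mask $A$, and a function $P$ which belongs to $\Pi$ on each cube. After a cube is rescaled to $I$, the coefficients of $P$ must be multiples of $2^{-L}$ in $[-L,L]$. There are at most $e^{CdL}$ candidates, and $|P|\le CL$.

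For candidates $c$ and $c'=(J',A',P')$ put

$$\zeta_{cc'}=(Y-P(X))\,\mathrm{sgn}(P(X)-P'(X))\,1\{X\in J\cap J'\cap A\cap A'\}.$$

Let $\hat\zeta_{cc'}$ be the median of its sample means over $dL^2$ disjoint blocks of size $\lfloor2^L/(dL^2)\rfloor$. Call $c$ *admissible* if $|\hat\zeta_{cc'}|\le2\delta$ for all $c'$.

Select $L^2$ admissible candidates successively, repetitions being allowed. Each time, maximize the measure of the part of $J$ not yet covered. Set $T^{(L)}(x)=P(x)$ for the first selected candidate with $x\in J$. Set $T^{(L)}(x)=0$ if there is none, or if the blocks are empty.

Finally, given $n$, take the largest $L$ with $L^22^L\le n$. Let $T_n^*$ be the median of $L^2$ copies of $T^{(L)}$ computed from disjoint subsamples. This estimate uses $\beta$ and $s$ but no norm bounds. We make no claim of computational efficiency.

**Theorem 5.** (attainment of $\rho$). *Let $X$ have any density on $I$, let $EY^2<\infty$, and let $0<\beta\le s<\infty$. If $R\in C^\beta(I)$ and its restriction to almost every line is in $C^s$, then*

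$$E[T_n^*(x)-R(x)]^2=O(n^{-2\rho}\log^{16}n)$$

*at almost every $x$ with $g(x)>0$.*

**Proof.** Fix an integer $M$. Call a line *tame* if $R$ has $C^s$ norm at most $M$ on it. Let $G$ be the set of points at which $g\ge1/M$ and all $p$ lines are tame. As $M\to\infty$, these sets exhaust $\{g>0\}$ up to a null set. It is thus enough to consider $x\in G$. Constants may depend on $M$ and on the distribution.

*Step 1: local polynomials.* Call a dyadic cube $Q$, of any side $h_Q$, *good* if $|Q\cap G|\ge(1-\eta)|Q|$. For such a cube Lemma 5, applied to the tame lines, gives $P_Q\in\Pi$ with $|R-P_Q|\le Ch_Q^s$ outside a fraction $2^{-p-2}$ of $Q$.

By (13) and the continuity of $R$, the quantities $\sup_Q|P_Q-R|$ are bounded and tend to zero with $h_Q$. If $Q'$ is a good child of $Q$, both approximations hold on at least half of $Q'$. Then (13) gives $\sup_{Q'}|P_Q-P_{Q'}|\le Ch_Q^s$. By Lebesgue's density theorem, for almost every $x\in G$ all sufficiently small dyadic cubes containing $x$ are good. Summing a geometric series, we obtain for these cubes

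$$|P_Q(x)-R(x)|\le Ch_Q^s. \tag{15}$$

*Step 2: a correct candidate.* Let $\mathcal L^*$ be the union of the bundles in which at least half of the lines are tame. It satisfies the hypothesis of Lemma 5 in every good $Q\in\mathcal Q$.

Consider a bundle of $\mathcal L^*$ passing through $Q$. Let $\pi$ be interpolation in its direction at $\nu+1$ equally spaced nodes on the side of $Q$. Fix the coordinate along that side and regard $R-\pi R$ as a function on the cross-section of the bundle. Since $R\in C^\beta(I)$, this function is within $Cr^\beta$ of a polynomial of degree less than $\beta$. On the tame lines, which fill at least half of the cross-section, its absolute value is at most $Ch^s$. By (13),

$$|R-\pi R|\le C(h^s+r^\beta)\le C\delta_0$$

on the whole cross-section.

Lemma 5 now shows that $R$ is within $C\delta_0$ of a member of $\Pi$ on $A(Q,\mathcal L^*)$. By (13), that member is within $C\delta_0$ of $P_Q$ on $Q$.

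Let $J^*$ be the union of the good cubes of $\mathcal Q$, let $A^*$ be the mask of $\mathcal L^*$, and obtain $P^*$ by rounding the coefficients of the $P_Q$, with $P^*=0$ off $J^*$. For large $L$, $c^*=(J^*,A^*,P^*)$ is a candidate and

$$|R-P^*|\le\delta\quad\text{on }J^*\cap A^*. \tag{16}$$

*Step 3: admissible candidates.* We have $\operatorname{var}\zeta_{cc'}\le CL^2$. By (14) and Chebyshev's inequality, a block mean is within $CL^2\delta_0$ of $E\zeta_{cc'}$ with probability at least $3/4$. By Hoeffding's inequality, the median fails to be so with probability at most $e^{-dL^2/8}$. There are at most $e^{CdL}$ pairs. Hence the event $\Omega_L$ that $|\hat\zeta_{cc'}-E\zeta_{cc'}|\le\delta$ for all pairs has probability tending to one.

On $\Omega_L$, (16) shows that $c^*$ is admissible. Every admissible $c$ satisfies $|E\zeta_{cc^*}|\le3\delta$, so (16) also gives

$$\int_{J\cap J^*\cap A\cap A^*}|P-P^*|\,g\le4\delta.$$

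The set $A\cap A^*\cap G$ fills at least half of each cube in $J\cap J^*$, and $g\ge1/M$ there. Thus (13) yields

$$\int_{J\cap J^*}|P-P^*|\le C\delta. \tag{17}$$

*Step 4: the covering.* Still on $\Omega_L$, let $u$ be the measure of the part of $J^*$ left uncovered. Since $c^*$ was available in each round, each round covered new measure at least $u$. Therefore $u\le L^{-2}$. Applying (17) and Markov's inequality to the $L^2$ selected candidates, we get

$$\big|\{x\in J^*:\ |T^{(L)}(x)-P^*(x)|>L^4\delta\}\big|\le CL^{-2}.$$

This bound is summable. By Fubini's theorem, for almost every $x$,

$$\sum_LP\{\Omega_L,\ x\in J^*,\ |T^{(L)}(x)-P^*(x)|>L^4\delta\}<\infty,$$

where $J^*$ and $P^*$ depend on $L$. Together with (15), this shows that for almost every $x\in G$

$$P\{|T^{(L)}(x)-R(x)|>2L^7\delta_0\}\to0.$$

Once the last probability is below $1/4$, Hoeffding's inequality and $|T^{(L)}|\le CL$ give

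$$E[T_n^*(x)-R(x)]^2\le4L^{14}2^{-2\rho L}+CL^2e^{-L^2/8}.$$

Since $2^{-L}\le CL^2/n$ and $2\rho<1$, the theorem follows.

We return to the hypothesis of Greblicki and Krzyżak (1980).

**Corollary 1.** *Consider the normal model and the class $C^\beta(I)\cap\mathcal D_3$, $0<\beta\le2$. Some estimate has mean square error $O(n^{-4/(p+4)})$, up to a power of $\log n$, almost everywhere for every $R$ in the class if and only if*

$$\beta\ge\frac{2(p-1)}p.$$

*The same rate is attainable at a given interior point, or almost everywhere by a linear estimate, if and only if*

$$\beta\ge\frac{6(p-1)}{3p-2}.$$

**Proof.** The class is contained in $\mathcal F(\beta,2)$ and contains the functions of Theorem 2. That theorem and Theorem 5 with $s=2$ give the first assertion. The second is Theorem 4 with $s=3$.
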